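\documentclass[twocolumn,pre]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}[2]{\mathbb{D}\left[#1\,\|\,#2\right]}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fl}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{A thermodynamic convolution theorem for the timing errors of
autonomous Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The thermodynamic uncertainty relation bounds the variance of a clock. A
variance can come from rare failures, so the relation does not say how often
the clock can be right. We determine which error distributions are possible
when the entropy production is large. We treat finite-state Markov jump
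processes and overdamped Langevin systems with periodic boundary conditions,
with time-independent coefficients and any initial distribution. Consider a
sequence of such systems with entropy production at most $\Sigma\to\infty$, and
measure the relative errors of a fixed number of tick intervals in units of
$\sqrt{2/\Sigma}$. We prove that the possible limit laws are exactly those of
$(W_i+Z_i/\sqrt{A_i})_i$ with $\sum_i\langle A_i\rangle\le1$, where the $Z_i$ are
standard Gaussian variables, independent of each other and of $(W,A)$. The
result follows from a finite-time counterpart of the H\'ajek--Le Cam
convolution theorem whose error terms do not depend on the dimension, rates, or
relaxation time of the system. In particular, ticking within a relative
tolerance $\epsilon\to0$ with fixed probability $1-\alpha$ costs at least
$(4+o(1))[\mathrm{erf}^{-1}(1-\alpha)]^2/\epsilon^2$, and this cost is attained.
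The Gaussian component is also present in steady-state currents after a short
average over the observation time, which cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

The thermodynamic uncertainty relation
\cite{Barato2015,Gingrich2016,Pietzonka2017,Horowitz2017} is commonly read as
saying that a relative precision $\epsilon$ costs an entropy production
$2/\epsilon^2$. What it bounds is a variance. It is compatible with a clock that
is exact in $99\%$ of its runs and badly wrong in the others. Hasegawa and Van
Vu \cite{Hasegawa2019} identified the relation with a Cram\'er--Rao inequality
for the virtual perturbation of Dechant and Sasa \cite{Dechant2020}, and deduced
that only the entropy production can saturate it. In statistics, the same
weakness of the Cram\'er--Rao inequality is repaired by the convolution theorem
of H\'ajek and Le Cam \cite{Hajek1970,LeCamYang,Vaart}: asymptotically, the error
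of a regular estimator is a Gaussian variable plus independent noise. This
suggests that dissipation may constrain the whole distribution of a timing
error.

The statistical theorem cannot be applied directly. It assumes an
asymptotically quadratic log-likelihood, and an estimator whose entire
distribution shifts with the parameter. The derivation in
Ref.~\cite{Hasegawa2019} controls only the shift of the mean. Moreover, a limit
on all clocks must allow the system to change with its entropy budget, so no
central limit theorem is available.

Several results go beyond the variance. The rate functions of currents and of
their first-passage times are bounded by those of drifted Brownian motion
\cite{Gingrich2016,Pietzonka2016,Gingrich2017}. These bounds hold to exponential
order, for a fixed system at long times. The finite-time relations of
Refs.~\cite{Pietzonka2017,Horowitz2017,Pal2021} concern variances or generating
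functions, which rare events can dominate. The concentration inequalities of
Ref.~\cite{Bebon2026} bound tails from above, whereas a limit on precision must
bound them from below. The Fisher information about time has been computed for
long sequences of jumps \cite{Prech2024}. Closest to this paper is the bound of
Nishiyama and Hasegawa \cite{Nishiyama2025}: the state at time $t$ carries
Fisher information at most $\Sigma(t)/(2t^2)$ about $t$, where $\Sigma(t)$ is the
entropy production. It uses the fact that the virtual perturbation rescales time
to first order \cite{Liu2020,Koyuk2020}. A bound on Fisher information, however,
still permits errors of bounded support, and hence perfect reliability at a cost
of order $1/\epsilon^2$.

Here we prove a convolution theorem for autonomous finite-state jump processes
and overdamped Langevin systems on a torus. The main step is to show that the
entropy production also controls the \emph{nonlinear remainder} of the time
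rescaling, uniformly over all such systems. It follows that, for an observer
with limited memory, the elapsed time between readings is close to a mixture of
Gaussians (Theorem~\ref{thm:conv}). In the limit of large entropy production we
then classify the joint laws of tick errors (Theorem~\ref{thm:ticks}), treat
steady-state currents averaged over the observation time
(Theorem~\ref{thm:currents}), and find the equality condition
(Theorem~\ref{thm:equality}).

The statistical ingredients are classical. Gaussian mixtures arise in
convolution theorems with random information \cite{Jeganathan1982,LeCamYang},
and the use of a wide prior to bound a confidence level by an expected sampling
cost goes back to Stein and Wald \cite{SteinWald}. What is new is that autonomy
and a bound on dissipation replace the regularity assumptions on the likelihood
and on the estimator.

\section{Model}

By a \emph{system} we mean a Markov process $x_t$ of one of the following two
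types, with any initial distribution. Its law at time $t$ is $p_t$, and we set
$k_{\mathrm B}=1$.

The first type is the Ito Langevin equation
\begin{equation}
dx=F(x)\,dt+\sqrt2\,C(x)\,d\mathsf{w}
\end{equation}
on a torus of any dimension and size. Here $\mathsf w$ is a Wiener process, $F$
and $C$ are smooth, and $B\equiv CC^\top$ is positive definite. The
Fokker--Planck equation is $\partial_tp=-\nabla\cdot(p\,\nu[p])$. The local mean
velocity and the entropy production rate are
\begin{align}
\nu[p]&\equiv F-\nabla\cdot B-B\nabla\ln p,\\
\sigma[p]&\equiv\int dx\,p\,\nu[p]^\top B^{-1}\nu[p].
\end{align}

The second type is an irreducible jump process on a finite set, with rates
$k(x,y)$ from $x$ to $y$ such that $k(x,y)>0$ implies $k(y,x)>0$. In this case
\begin{align}
r[p](x,y)&\equiv\frac{p(x)k(x,y)-p(y)k(y,x)}{p(x)k(x,y)+p(y)k(y,x)},\\
\sigma[p]&\equiv\sum_{x,y}p(x)k(x,y)\ln\frac{p(x)k(x,y)}{p(y)k(y,x)},
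\end{align}
where sums run over the allowed transitions.

For both types the total entropy production is
$\Sigma(t)\equiv\int_0^t\sigma[p_s]\,ds$. The symbol $\Sigma$ without an argument
denotes a finite upper bound on it. For $t>0$, $p_t$ is strictly positive, and
it is smooth in the Langevin case.

The rate $\sigma[p]$ is the time derivative of the Shannon entropy plus a linear
functional of $p$. Let $R$ be a record of the trajectory before time $s$ that
takes at most $e^H$ values, and let $p^R_u$ be the law of $x_u$ given $R$. Then,
with $I$ the mutual information,
\begin{align}
\av{\int_s^t\sigma[p_u^R]\,du}
&=\Sigma(t)-\Sigma(s)+I(R;x_s)-I(R;x_t)\nonumber\\
&\le\Sigma(t)-\Sigma(s)+H.\label{eq:conditioning}
\end{align}
We write $\KL{q}{p}$ for the Kullback--Leibler divergence and $\TV\in[0,1]$ for
the total variation distance. Pinsker's inequality reads $2\TV^2\le\mathbb D$.
The letters $Z,Z_1,Z_2,\dots$ always denote standard Gaussian variables that are
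independent of each other and of all other variables in the same expression.

\section{Convolution theorem}

\subsection{Virtual perturbation beyond linear response}

Let $\bar p_s$, $s\ge0$, be a positive smooth solution of the Fokker--Planck or
master equation. It defines two functionals $M$ and $V\ge0$ of a trajectory on
$[0,\delta]$. For Langevin systems, with $\nu_s\equiv\nu[\bar p_s](x_s)$,
\begin{align}
M&\equiv\frac12\int_0^\delta\nu_s^\top B^{-1}(dx_s-F\,ds),\label{eq:M_L}\\
V&\equiv\frac12\int_0^\delta\nu_s^\top B^{-1}\nu_s\,ds,
\end{align}
where the stochastic integral is of Ito type. For jump processes, with
$r_s\equiv r[\bar p_s]$,
\begin{align}
M&\equiv\sum_{\mathrm{jumps}}r_s-\int_0^\delta ds\sum_yk(x_s,y)\,r_s(x_s,y),
\label{eq:M_J}\\
V&\equiv\frac13\sum_{\mathrm{jumps}}r_s^2
+\frac23\int_0^\delta ds\sum_yk(x_s,y)\,r_s(x_s,y)^2 .
\end{align}
In both cases $M$ is the score of the usual virtual perturbation. It is a
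martingale integral, and for the unperturbed process started from $\bar p_0$,
\begin{equation}
\av{M}=0,\qquad\av{M^2}=\av{V}\le\frac12\int_0^\delta\sigma[\bar p_s]\,ds.
\label{eq:score}
\end{equation}
For jump processes this uses $(a-b)^2/(a+b)\le\frac12(a-b)\ln(a/b)$.

Let $\mathcal P(\cdot|x_0)$ be the unperturbed path law. The following lemma
states that time can be rescaled exactly by a dynamics whose log-likelihood is
nearly $\theta M-\theta^2V/2$.

\begin{lemma}\label{lem:main}
For every real $\vartheta$ and every $x_0$,
\begin{equation}
\int e^{\vartheta M-\vartheta^2V/2}\,d\mathcal P(\cdot|x_0)\le1.
\label{eq:super}
\end{equation}
Let $q_s$ be a second positive smooth solution, $|\theta|\le1/4$,
$\lambda\equiv1+\theta$, and
\[
S\equiv\int_0^\delta\sigma[q_{\lambda s}]\,ds,\qquad K\equiv\KL{q_0}{\bar p_0}.
\]
There is a Markov dynamics $\mathcal Q(\cdot|x_0)$ on $[0,\delta]$ that carries
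the law $q_0$ to $q_{\lambda\delta}$ and, when started from $q_0$, satisfies
\begin{gather}
\av{\ln\frac{d\mathcal Q}{d\mathcal P}-\theta M+\frac{\theta^2}{2}V}_{\mathcal Q}
\le3\theta^4S+3\theta^2K,\label{eq:defect}\\
\av{V}_{\mathcal Q}^{1/2}\le(1+3|\theta|)\sqrt{S/2}+2\sqrt K.\label{eq:Vbound}
\end{gather}
Here $d\mathcal Q/d\mathcal P$ is taken at fixed $x_0$. Moreover,
\begin{equation}
\KL{q_{\lambda\delta}}{\bar p_\delta}\le K+\theta^2S.\label{eq:Kend}
\end{equation}
\end{lemma}

The proof is given in Appendices~\ref{app:L} and \ref{app:J}. The essential
feature is the fourth power in Eq.~\eqref{eq:defect}. Timing errors live on the
scale $|\theta|\sim S^{-1/2}$, while for $K=0$ the quadratic form stays accurate
as long as $|\theta|\ll S^{-1/4}$.

\subsection{Derivation of convolution theorem}

We let an observer read the system at unknown times. Fix $n\ge1$,
$0<w\le\eta\le1/4$, and durations $\omega,\delta_1,\dots,\delta_n>0$. Let
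$\theta_1,\dots,\theta_n$ be centered Gaussian variables of variance $w^2$,
conditioned on $|\theta_i|\le\eta$, and independent of each other and of the
system. Set
\begin{equation}
t_0\equiv0,\qquad t_i\equiv t_{i-1}+\omega+(1+\theta_i)\delta_i.
\label{eq:times}
\end{equation}
Thus windows of known length $\omega$ alternate with gaps of unknown length.

For $0\le i<n$, the reading $R_i$ is a fixed function of the segment
$[x_{t_i+s}]_{0\le s\le\omega/2}$. (The second half of the window is left unread
only to make conditional laws smooth and positive.) We assume that
$(R_0,\dots,R_{n-1})$ takes at most $e^H$ values. The last reading $R_n$ is any
function of $[x_{t_n+s}]_{s\ge0}$, and may be this entire trajectory. We write
$R\equiv(R_0,\dots,R_n)$.

\begin{theorem}\label{thm:conv}
Suppose that $\Sigma(t_n)\le\Sigma$ for all $\theta\in[-\eta,\eta]^n$, and let
$\Sigma_i\equiv\av{\Sigma(t_i)-\Sigma(t_{i-1})}$. There are random variables
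$\tilde R$, $m_i$, and $\mathcal I_i>0$, where $\tilde R$ has the law of $R$,
such that
\begin{equation}
\tilde\theta_i\equiv m_i+Z_i/\sqrt{\mathcal I_i}
\end{equation}
satisfies
\begin{gather}
\TV\big[(R,\theta),(\tilde R,\tilde\theta)\big]^2
\le n\left(4\eta^4\Sigma+2\eta^2H+e^{-\frac{\eta^2}{2w^2}}\right),
\label{eq:convTV}\\
\av{\mathcal I_i}\le\left(\sqrt{\Sigma_i/2}+6\eta\sqrt\Sigma+4\sqrt H\right)^2
+w^{-2}.\label{eq:convI}
\end{gather}
\end{theorem}

Our standard choice of parameters is
\begin{equation}
w=\Sigma^{-3/8},\qquad\eta=w\sqrt{\ln\Sigma}.\label{eq:standard}
\end{equation}
For fixed $n$ and $H=O(\ln\Sigma)$, the distance is then
$O(\Sigma^{-1/4}\ln\Sigma)$, and $\av{\mathcal I_i}\le\Sigma_i/2+O(\Sigma^{3/4})$.
Up to these errors, each gap contains a Gaussian variable $Z_i$ about which the
readings say nothing. Some dependence on $H$ is unavoidable. By comparing two
microstates of many independent particles at equilibrium, one can measure time
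arbitrarily well with $\Sigma=0$.

\emph{Proof.} Let $\bar t_i$ be the value of $t_i$ at $\theta=0$. We reproduce
the readings by a virtual trajectory $\Gamma$ whose windows start at the fixed
times $\bar t_i$.

The trajectory starts from $p_0$ and follows the unperturbed dynamics inside the
windows and after $\bar t_n$. In the $i$th gap, which has length $\delta_i$, it
follows the dynamics of Lemma~\ref{lem:main} with the following data. The
parameter is $\theta_i$. The solution $\bar p_s$ is $p_{\bar t_{i-1}+\omega+s}$.
The law $q_0$ is that of the real state $x_{t_{i-1}+\omega}$, given $\theta$ and
the values of $R_0,\dots,R_{i-1}$ read from $\Gamma$. We denote the corresponding
quantities by $M_i$, $V_i$, $S_i$, and $K_i$. The functionals $M_i$ and $V_i$ do
not depend on $\theta$.

By induction on $i$, at fixed $\theta$, the virtual state at $\bar t_i$ and the
earlier readings have the same joint law as the real state at $t_i$ and the
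earlier readings. Hence $(R,\theta)$ has the correct law under the joint law
$\mathsf Q$ of $(\theta,\Gamma)$.

Next we bound $S_i$ and $K_i$. Equation~\eqref{eq:conditioning} gives
\begin{equation}
\av{S_i}\le\frac{\Sigma_i+H}{1-\eta}.\label{eq:Si}
\end{equation}
Apply Eq.~\eqref{eq:Kend} in each gap to the unconditioned laws. The divergence
does not increase within a window, so at fixed $\theta$ we have
$\KL{p_{t_{i-1}+\omega}}{p_{\bar t_{i-1}+\omega}}\le\frac43\eta^2\Sigma$.
Conditioning on the readings adds, on average, their mutual information with
the state. Therefore
\begin{equation}
\av{K_i}\le H+\tfrac43\eta^2\Sigma.\label{eq:Ki}
\end{equation}

Let $g_w$ be the centered Gaussian density of variance $w^2$, and let
$\mathcal P(d\Gamma)$ be the unperturbed path law started from $p_0$. On all of
$\theta\in\mathbb R^n$, define
\begin{equation}
\mathsf G(d\theta,d\Gamma)\equiv
\prod_{i=1}^n g_w(\theta_i)\,e^{\theta_iM_i-\theta_i^2V_i/2}\,
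d\theta\,\mathcal P(d\Gamma).
\end{equation}
By Eq.~\eqref{eq:super} and the Markov property, $\mathsf G$ has mass at most
$1$. Its normalized conditional law $\mathsf N(d\theta|\Gamma)$ is exactly a
product of Gaussians, with inverse variances and means
\begin{equation}
\mathcal I_i\equiv V_i+w^{-2},\qquad m_i\equiv M_i/\mathcal I_i.
\end{equation}

The conditioning $|\theta_i|\le\eta$ removes a mass of at most
$z\equiv e^{-\eta^2/(2w^2)}\le e^{-1/2}$ from $g_w$, and $-\ln(1-z)\le2z$.
Equations~\eqref{eq:defect}, \eqref{eq:Si}, and \eqref{eq:Ki} thus give
\begin{align}
\KL{\mathsf Q}{\mathsf G}
&\le2nz+3\sum_i\left(\eta^4\av{S_i}+\eta^2\av{K_i}\right)\nonumber\\
&\le2n\left(z+4\eta^4\Sigma+2\eta^2H\right).
\end{align}
In terms of the marginals of $\Gamma$, the chain rule reads
\begin{equation}
\KL{\mathsf Q}{\mathsf G}=\KL{\mathsf Q_\Gamma}{\mathsf G_\Gamma}
+\KL{\mathsf Q}{\mathsf Q_\Gamma\otimes\mathsf N}.
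\end{equation}
The first term on the right is nonnegative because $\mathsf G_\Gamma$ has mass at
most $1$. Now draw $\Gamma$ from $\mathsf Q_\Gamma$, let $\tilde R$ be its
readings, and draw $\tilde\theta$ from $\mathsf N(\cdot|\Gamma)$. Pinsker's
inequality gives Eq.~\eqref{eq:convTV}.

Finally, Eq.~\eqref{eq:Vbound} and Minkowski's inequality give
\begin{align}
\av{V_i}^{1/2}&\le(1+3\eta)\sqrt{\av{S_i}/2}+2\sqrt{\av{K_i}}\nonumber\\
&\le\sqrt{\Sigma_i/2}+6\eta\sqrt\Sigma+4\sqrt H,
\end{align}
where we used $(1+3\eta)/\sqrt{1-\eta}\le1+5\eta$ and $\Sigma_i\le\Sigma$. This
proves Eq.~\eqref{eq:convI}. \hfill$\square$

\subsection{Uncertainty relation for confidence intervals}

\begin{corollary}\label{cor:conf}
There is a universal constant $c$ with the following property. Let
$\Sigma\ge2$ and $\Sigma(T)\le\Sigma$, and let $\tau$ be the first entrance time
of a closed set. Then, for all $\ell>0$, both $\Pr[T\le\tau\le T+\ell]$ and
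$\TV[p_T,p_{T+\ell}]$ are at most
\begin{equation}
\erf\left(\frac{\ell\sqrt\Sigma}{4T}\right)+c\,\Sigma^{-1/4}\ln\Sigma.
\label{eq:conf}
\end{equation}
\end{corollary}

\emph{Proof.} By enlarging $c$, we may assume that $\Sigma$ is large. Apply
Theorem~\ref{thm:conv} with $n=1$, $H=0$, the choice \eqref{eq:standard},
$\omega=\eta T$, and $\delta_1=T(1-\eta)/(1+\eta)$, so that $t_1\le T$. Let $R_1$
be the whole trajectory after $t_1$, extended as a constant to negative times.

If $\tau\ge T$, then $\tau=t_1+U$, where $U$ is the first entrance time of $R_1$.
Also, $x_T$ and $x_{T+\ell}$ are the values of $R_1$ at $T-t_1$ and $T+\ell-t_1$.
At a cost $O(\Sigma^{-1/4}\ln\Sigma)$, we may take $t_1$ to be Gaussian with
variance $\delta_1^2/\mathcal I_1$ given $(R_1,m_1,\mathcal I_1)$.

Such a Gaussian gives probability at most
$\erf(\ell\sqrt{\mathcal I_1/8}/\delta_1)$ to an interval of length $\ell$. The
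same expression is its distance from its translate by $\ell$. This expression is
concave in $\mathcal I_1$, so its mean is at most
$\erf[(1+O(\Sigma^{-1/4}))\ell\sqrt\Sigma/(4T)]$. Since $x\erf'(x)$ is bounded,
Eq.~\eqref{eq:conf} follows. \hfill$\square$

Apply the corollary to the interval $[(1-\epsilon)T,(1+\epsilon)T]$. For fixed
$0<\alpha<1$ and $\epsilon\to0$, a tick with
$\Pr[|\tau-T|\le\epsilon T]\ge1-\alpha$ requires
\begin{equation}
\Sigma(T)\ge(4+o(1))\frac{[\erf^{-1}(1-\alpha)]^2}{\epsilon^2}.\label{eq:cost}
\end{equation}
The example of Sec.~\ref{sec:ex1} attains this cost and the leading term of
Eq.~\eqref{eq:conf}. For comparison, when $\ell\ll T$ the speed limit obtained
from Fisher information \cite{Nishiyama2025} allows $\TV=1$ as soon as
$\ell\sqrt\Sigma/T$ reaches $\sqrt2\,\pi$. The largest possible value there is
$\erf(\sqrt2\,\pi/4)\simeq0.88$ as $\Sigma\to\infty$.

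Under detailed balance, $\Sigma(T)\le\KL{p_0}{p^{\mathrm{eq}}}$ for all $T$.
Corollary~\ref{cor:conf} then also limits how abruptly the distance to
equilibrium can drop, in terms of the initial divergence alone.

\section{Limit laws of timing errors}

We now consider sequences of systems with $\Sigma\to\infty$ and suppress the
index. The state space, coefficients, initial law, and observables may all change
along the sequence.

\subsection{Tick times}

Fix nominal times $0=T_0<T_1<\dots<T_n=T$, and let $L_i\equiv T_i-T_{i-1}$. Given
closed sets $\Omega_1,\dots,\Omega_n$, the ticks are $\tau_0\equiv0$ and
$\tau_i\equiv\inf\{t\ge\tau_{i-1}:x_t\in\Omega_i\}$. Their normalized errors are
\begin{equation}
\xi_i\equiv\sqrt{\frac\Sigma2}\left(\frac{\tau_i-\tau_{i-1}}{L_i}-1\right).
\label{eq:xi}
\end{equation}

\begin{theorem}\label{thm:ticks}
A probability law on $\mathbb R^n$ is the limit law of $(\xi_1,\dots,\xi_n)$ for
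some sequence of systems and sets with $\Sigma(T)\le\Sigma\to\infty$ if and only
if it is the law of
\begin{equation}
\left(W_i+\frac{Z_i}{\sqrt{A_i}}\right)_{i=1}^n\label{eq:mixture}
\end{equation}
for some random variables $W_i\in\mathbb R$ and $A_i>0$ with
$\sum_i\av{A_i}\le1$.
\end{theorem}

The variables $W$ and $A$ may depend on each other in any way, but $Z$ is
independent of both. A clock can therefore distribute its budget among intervals
and among runs, and it can add noise. It cannot use feedback to cancel $Z_i$
later, or to spend more in the runs in which $Z_i$ is large.

For $n=1$, the density of Eq.~\eqref{eq:mixture} is positive everywhere, and it
is continuously differentiable because $\av{A_1}<\infty$. Laws of bounded support
and Laplace laws are thus excluded whatever their width, although they can
satisfy both the variance bound and the Fisher information bound. The variance
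bound itself reappears as $\av{1/A_1}\ge1$.

\emph{Proof of necessity.} Use the choice \eqref{eq:standard} and
$\omega=8\eta T$, and choose $\delta_i$ so that $\bar t_i=T_i-2\eta T$ for
$i\ge1$. Then $\delta_i/L_i\to1$ and $t_n\le T$. The first half of the $i$th
window always contains $[T_i-\eta T,T_i+\eta T]$.

Let $R_0=0$. For $i\ge1$, let $R_i$ be the time from $t_i$ to the next entrance
into $\Omega_i$, capped at $\omega/2$ and rounded down to a multiple of
$T/\Sigma$. Then $H=O(\ln\Sigma)$. Since $\xi$ converges in law and
$\eta\sqrt\Sigma\to\infty$, with probability tending to $1$ we have
$|\tau_i-T_i|<\eta T$ for all $i$. On this event $\tau_i=t_i+R_i+O(T/\Sigma)$, and
hence
\begin{equation}
\xi_i=\sqrt{\frac\Sigma2}\,\frac{\delta_i}{L_i}\,\theta_i+f_i(R)+o(1)
\label{eq:xi_theta}
\end{equation}
for some functions $f_i$. By Theorem~\ref{thm:conv} and $\sum_i\Sigma_i\le\Sigma$,
the limit law of $\xi$ is also the limit of laws of the form \eqref{eq:mixture}
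with $\sum_i\av{A_i}\le1+o(1)$.

It remains to pass to the limit. The $A_i$ are tight because their means are
bounded. Given $(W,A)$, the probability of $|W_i+Z_i/\sqrt{A_i}|\le x$ is at most
$x\sqrt{A_i}$, and it is at most $1/2$ if $|W_i|>x$. Thus $1/A_i$ and $W_i$ are
tight as well. Along a subsequence, $(W,A)$ converges in law on
$\mathbb R^n\times(0,\infty)^n$, and Fatou's lemma preserves the bound on the
means. \hfill$\square$

Sufficiency is proved in Sec.~\ref{sec:ex1}.

\subsection{Steady-state currents}

Let the system be in its steady state, with entropy production rate $\sigma$. A
current $\Theta_t$ is the Stratonovich integral $\int_0^t\Lambda(x)^\top\circ dx$
with smooth $\Lambda$, or the sum of antisymmetric weights over the jumps up to
time $t$. We use $\Theta_t$ as an estimator of $t$. It may be normalized so that
$\av{\Theta_t}=t$, but we do not require this.

Observe the current over $n$ consecutive intervals whose lengths $\Delta_i$ are
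uniform on $[(1-\beta)T,(1+\beta)T]$, independently of each other and of the
system. With $\Theta^{(i)}$ the increment over the $i$th interval, define
\begin{equation}
\zeta_i\equiv\sqrt{\frac\Sigma2}\;\frac{\Theta^{(i)}-\Delta_i}{T}.
\end{equation}

\begin{theorem}\label{thm:currents}
Let $n$ be fixed, $\sigma T\le\Sigma\to\infty$, $\beta\to0$, and
$\beta\sqrt\Sigma\to\infty$. Every limit law of $(\zeta_1,\dots,\zeta_n)$ has the
form \eqref{eq:mixture} with $\av{A_i}\le1$ for each $i$. For $n=1$, every such
law occurs. Whether or not a limit exists, for every $x>0$,
\begin{equation}
\limsup\Pr[|\zeta_1|\le x]\le\erf(x/\sqrt2).\label{eq:conf_cur}
\end{equation}
\end{theorem}

\emph{Proof.} Attach to the system a dial that stores $\Theta_t$ modulo $4T$. In
Appendix~\ref{app:dial} we construct it so that the enlarged system is stationary
with the same $\sigma$, and so that its increments differ from those of $\Theta_t$
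by at most $T/\Sigma$ with probability $1-o(1)$. Let $R_i$ be the position of the
dial at $t_i$, rounded to a multiple of $T/\Sigma$. Then $H=O(\ln\Sigma)$.

Choose $\Sigma^{-1/2}\ll w\ll\eta\ll\min(\beta,\Sigma^{-1/4})$ and
$\omega=\eta T$, and draw the $\delta_i$ independently and uniformly from
$[(1-\beta)T,(1+\beta)T]$. The law of the intervals $t_i-t_{i-1}$ is within
$O(\eta/\beta)$ of that of the $\Delta_i$ in total variation, so we may use them
instead.

Apply Theorem~\ref{thm:conv} at fixed $\delta_1,\dots,\delta_n$, with total budget
$2n\Sigma$. Uniformly in the $\delta_i$, the distance is $o(1)$ and
$\av{\mathcal I_i}\le(1+o(1))\Sigma/2$. Represent $R_i-R_{i-1}$ in $[-T,3T)$, and
let $\zeta_i'$ be $\zeta_i$ with $\Theta^{(i)}$ replaced by this difference. As in
Eq.~\eqref{eq:xi_theta}, the law of $\zeta'$ is within $o(1)$ of a law
\eqref{eq:mixture} with $\av{A_i}\le1+o(1)$. Outside an event of probability
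$o(1)$, $\zeta_i'=\zeta_i+o(1)$ whenever $\zeta_i$ lies in a fixed bounded set.

The first claim now follows as in Theorem~\ref{thm:ticks}.
Equation~\eqref{eq:conf_cur} follows from
\begin{align}
\Pr\left[\left|W+Z/\sqrt A\right|\le x\right]
&\le\av{\erf\left(x\sqrt{A/2}\right)}\nonumber\\
&\le\erf\left(x\sqrt{\av{A}/2}\right).\label{eq:jensen}
\end{align}
The converse for $n=1$ is proved in Sec.~\ref{sec:ex1}. \hfill$\square$

\subsection{Equality condition}

Let $M_T$ be the functional \eqref{eq:M_L} or \eqref{eq:M_J} on $[0,T]$, with
$\bar p=p$. For Langevin systems, $2M_T$ is the martingale part of the stochastic
total entropy production \cite{Pigolotti2017}. The next theorem is an asymptotic
counterpart, for a single tick, of the equality condition of
Ref.~\cite{Hasegawa2019}. It needs neither stationarity nor closeness to
equilibrium.

\begin{theorem}\label{thm:equality}
Let $n=1$ and $\Sigma(T)\le\Sigma\to\infty$. Suppose that $\xi_1$ converges in law
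and that $\Pr[|\xi_1|\le x]\to\erf(x/\sqrt2)$ for one $x>0$. Then the limit is
standard Gaussian, and
\begin{equation}
\sqrt\Sigma\left(\frac{\tau_1-T}{T}+\frac{2M_T}{\Sigma}\right)\to0
\label{eq:equality}
\end{equation}
in probability.
\end{theorem}

A clock that is optimal at one confidence level is thus optimal at every level.

\emph{Proof.} By Theorem~\ref{thm:ticks}, the limit has the form
\eqref{eq:mixture}, and both inequalities in Eq.~\eqref{eq:jensen} must be
equalities with $\av{A}=1$. The first forces $W=0$. By strict concavity, the
second forces $A=1$.

Take $\eta$ from Eq.~\eqref{eq:standard} and fix a real $h$. Apply
Lemma~\ref{lem:main} on the interval $[\eta T,(1-\eta)T]$, with
$\bar p_s=q_s=p_{\eta T+s}$ and $\theta=h\sqrt{2/\Sigma}$. The dynamics is
unperturbed outside this interval. Put $M'\equiv\sqrt{2/\Sigma}\,M$ and
$V'\equiv2V/\Sigma$. Let $\hat\xi$ be defined like $\xi_1$, using the first
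entrance after $(1-\eta)T$.

Under $\mathcal P$, $\hat\xi=\xi_1$ with probability $1-o(1)$. Under $\mathcal Q$,
the law of the state at $(1-\eta)T$ is advanced by the time $\theta(1-2\eta)T$, so
$\hat\xi$ converges in law to $Z-h$. The right-hand side of
Eq.~\eqref{eq:defect} is $O(1/\Sigma)$. We complete
$e^{hM'-h^2V'/2}\mathcal P$ to a probability measure by adding one point, and
apply Pinsker's inequality. For every smooth $\phi\ge0$ with $\phi$ and $\phi'$
bounded, this gives
\begin{equation}
\av{\phi(\hat\xi)\,e^{hM'-h^2V'/2}}\to\av{\phi(Z-h)}.
\end{equation}
Using $e^u\ge1+u$ and $\av{V'}\le1$, we obtain
\[
\limsup h\av{\phi(\hat\xi)M'}\le\av{\phi(Z-h)-\phi(Z)}+\frac{h^2}2\sup\phi.
\]
Letting $h\to0$ from both sides shows that
$\langle\phi(\hat\xi)M'\rangle\to-\av{\phi'(Z)}$. Since $\av{M'}=0$, the condition
$\phi\ge0$ can be dropped. Hence
\[
\limsup\av{[M'+\phi(\hat\xi)]^2}\le1-2\av{\phi'(Z)}+\av{\phi(Z)^2}.
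\]
The right-hand side tends to $0$ for $\phi(u)=b\tanh(u/b)$ as $b\to\infty$.
Therefore $M'+\xi_1\to0$ in probability. In particular $\av{M'^2}\to1$. By
Eq.~\eqref{eq:score} and the orthogonality of martingale increments,
$\av{(M_T-M)^2}=o(\Sigma)$, which proves Eq.~\eqref{eq:equality}.
\hfill$\square$

\subsection{Example 1: Driven particle on a torus\label{sec:ex1}}

We show that two-dimensional Langevin systems already realize every law in
Theorem~\ref{thm:ticks}. Set $T=1$, and take $x$ modulo $4$ and $y$ modulo $1$.
For a fixed smooth function $a(x,y)>0$, let $D\equiv1/(\Sigma a)$ and
\begin{align}
dx&=(1+\partial_xD)\,dt+\sqrt{2D}\,d\mathsf w_1,\nonumber\\
dy&=\sqrt{2/\Sigma}\,d\mathsf w_2.
\end{align}
Initially $x$ is uniform on $[0,1/\Sigma]$, and $y$ is uniform and independent of
$x$. Here $\sigma[p]$ equals $\av{1/D}$ plus the rate of change of the Shannon
entropy. Therefore
\begin{equation}
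\Sigma(1)\le\Sigma\int_0^1\av{a(x_t,y_t)}dt+\ln(4\Sigma).
\end{equation}
As $\Sigma\to\infty$, we have $(x_t,y_t)\to(t,y_0)$ and
\begin{equation}
\sqrt{\Sigma/2}\,(x_t-t)\to\int_0^ta(s,y_0)^{-1/2}\,d\mathsf w_1(s)
\label{eq:clt}
\end{equation}
in probability, uniformly on $0\le t\le2$. In particular, $\Sigma(1)\le\Sigma$ for
large $\Sigma$ if $\int_0^1\!\int_0^1a\,dx\,dy<1$.

For smooth functions $W_i(y)$, let $\Omega_i$ be the curve
$x=T_i+\sqrt{2/\Sigma}\sum_{j\le i}L_jW_j(y)$. By Eq.~\eqref{eq:clt}, $\xi$
converges in law to
\begin{equation}
\left(W_i(y_0)+\frac{Z_i}{L_i}
\left[\int_{T_{i-1}}^{T_i}\frac{dx}{a(x,y_0)}\right]^{1/2}\right)_{i=1}^n.
\label{eq:ex_limit}
\end{equation}
Let $A_i(y)>0$ be smooth with $\sum_i\int A_i\,dy<1$. Let $a(x,y)$ approach
$A_i(y)/L_i$ on $T_{i-1}<x<T_i$, while staying bounded away from $0$ and
$\infty$. The budget is eventually respected, and Eq.~\eqref{eq:ex_limit} tends to
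Eq.~\eqref{eq:mixture}. The laws of such pairs $(W(y_0),A(y_0))$ are weakly dense
among all laws with $\sum_i\av{A_i}\le1$. A diagonal argument completes the proof
of Theorem~\ref{thm:ticks}.

For Theorem~\ref{thm:currents}, take $a=A(y)$ and the uniform steady state, for
which $\sigma=\Sigma\int A\,dy$. The current with
$\Lambda=(1+\sqrt{2/\Sigma}\,W(y),0)^\top$ gives
$\zeta_1\to W(y_0)+Z/\sqrt{A(y_0)}$ in law, and the same density argument applies.

Constant $a\uparrow1$ and $W=0$ give drifted Brownian motion, which attains
Eqs.~\eqref{eq:cost} and \eqref{eq:conf_cur}. With its threshold at the center of
the interval, it also attains the leading term of Eq.~\eqref{eq:conf} for $\ell$
of order $T/\sqrt\Sigma$.

\subsection{Example 2: A superefficient current}

The average over the observation time in Theorem~\ref{thm:currents} is necessary.
Consider $dx=dt+\sqrt{2/\Sigma}\,d\mathsf w$ in its steady state on a ring of
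length $1$, so that $\sigma=\Sigma$. Let $\Lambda$ have integral $1$ and be
supported on an arc of length $\Sigma^{-1/2}$. Then $\av{\Theta_t}=t$.

At $t=1$, the particle has made one turn plus a displacement of order
$\Sigma^{-1/2}$. Unless this displacement meets the arc, $\Theta_1$ equals $1$
exactly. Hence $\Pr[\Theta_1=1]=1-O(\Sigma^{-1/2})$, and
Eq.~\eqref{eq:conf_cur} fails for $\beta=0$. This current is the analogue of
Hodges' superefficient estimator \cite{Vaart}. Theorem~\ref{thm:currents} shows
that such behavior cannot persist over a range of times much wider than
$T/\sqrt\Sigma$.

\section{Conclusion}

For autonomous finite-state jump processes and overdamped Langevin systems on a
torus, we have shown that the entropy production fixes more than a minimal
variance. When it is large, timing errors contain an independent Gaussian
variable whose mean inverse variance is limited by the dissipation. For any fixed
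number of ticks, this is the only constraint on the limit law. The correspondence
between the thermodynamic uncertainty relation and the Cram\'er--Rao inequality
thus extends to the convolution theorem and to superefficiency.

We have not optimized the rate $\Sigma^{-1/4}\ln\Sigma$, and our bounds do not
address failure probabilities below this error. Time-dependent driving, which can
give precision at arbitrarily small cost \cite{Barato2016}, is outside our
assumptions, as are underdamped and quantum dynamics.

\appendix

\section{Time rescaling for Langevin systems\label{app:L}}

We prove Lemma~\ref{lem:main} in the Langevin case. All vector fields below are
smooth and bounded, so Girsanov's theorem and integration by parts apply.

The function $e^{\vartheta M-\vartheta^2V/2}$ is the likelihood ratio of the
dynamics with drift $F+\vartheta\nu[\bar p_s]$. Hence Eq.~\eqref{eq:super} holds
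with equality.

Put $\hat q_s\equiv q_{\lambda s}$, and let $\mathcal Q$ have drift
$F+\theta\nu[\hat q_s]$. Since
$\partial_s\hat q=-(1+\theta)\nabla\cdot(\hat q\,\nu[\hat q])$, the density
$\hat q_s$ solves the Fokker--Planck equation of $\mathcal Q$. By uniqueness, it
is the law at time $s$.

Let $\psi\equiv\ln(\hat q/\bar p)$, so that
$\nu[\bar p]-\nu[\hat q]=B\nabla\psi$, and define
\begin{equation}
G\equiv\int_0^\delta ds\int dx\,\hat q\,\nabla\psi^\top B\nabla\psi.
\end{equation}
Integration by parts gives
\begin{align}
\frac d{ds}\KL{\hat q_s}{\bar p_s}
&=\int dx\,\hat q\,(\lambda\nu[\hat q]-\nu[\bar p])^\top\nabla\psi\nonumber\\
&=\int dx\,\hat q\,(\theta\nu[\hat q]-B\nabla\psi)^\top\nabla\psi.
\end{align}
After integration over $s$, the term containing $\theta$ is at most
$|\theta|\sqrt{SG}\le(\theta^2S+G)/2$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}
\KL{q_{\lambda\delta}}{\bar p_\delta}+G/2\le K+\theta^2S/2.
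\end{equation}
This proves Eq.~\eqref{eq:Kend} and shows that $G\le2K+\theta^2S$.

The left-hand side of Eq.~\eqref{eq:defect} is the divergence between two path
laws whose drifts differ by $\theta B\nabla\psi$. It equals $\theta^2G/4$, which
proves Eq.~\eqref{eq:defect}. The triangle inequality gives
$\av{V}_{\mathcal Q}^{1/2}\le\sqrt{S/2}+\sqrt{G/2}$, which proves
Eq.~\eqref{eq:Vbound}.

\section{Time rescaling for jump processes\label{app:J}}

The weights $1/3$ and $2/3$ in $V$ are taken from an exponential inequality of
Delyon \cite{Delyon2009}, which rests on
\begin{equation}
e^{u-u^2/6}\le1+u+u^2/3,\qquad u\in\mathbb R.\label{eq:delyon}
\end{equation}
To check this, note that $\ln(1+u+u^2/3)-u+u^2/6$ vanishes at $0$ and has
derivative $u^3/[9(1+u+u^2/3)]$. Taking $u=\vartheta r_s$, we see that
$e^{\vartheta M-\vartheta^2V/2}$ is at most the likelihood ratio of the process
with rates $k\,e^{u-u^2/6}$. This proves Eq.~\eqref{eq:super}.

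Put $\hat q_s\equiv q_{\lambda s}$ and $\rho_s\equiv r[\hat q_s]$, and let
$\mathcal Q$ have rates $k(1+\theta\rho_s)$. On an edge with unperturbed fluxes
$a=\hat q(x)k(x,y)$ and $b=\hat q(y)k(y,x)$, the net flux becomes
$a(1+\theta\rho)-b(1-\theta\rho)=\lambda(a-b)$. Hence the law at time $s$ is
$\hat q_s$. We use the notation
\begin{equation}
\fl{f}\equiv\int_0^\delta ds\sum_{x,y}\hat q_s(x)k(x,y)f_s(x,y).
\end{equation}
As in Eq.~\eqref{eq:score}, $\fl{\rho^2}\le S/2$.

We first compare $r$ with $\rho$. Let $\psi\equiv\ln(\hat q/\bar p)$,
$g(x,y)\equiv\psi(y)-\psi(x)$, and $G\equiv\fl{g^2/(2+|g|)}$. The master equation
gives
\begin{equation}
\KL{q_{\lambda\delta}}{\bar p_\delta}-K=\theta\fl{g}-\fl{e^g-1-g}.
\end{equation}
We have $e^g-1-g\ge g^2/(2+|g|)$. This is clear for $g\ge0$, and for $g<0$ it is
equivalent to $\tanh(|g|/2)\le|g|/2$. Because $g$ is antisymmetric,
$\fl{g}=\fl{\rho g}$.

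Let $Y\equiv\fl{|\rho g|}$. The Cauchy--Schwarz inequality and $|\rho|\le1$ give
\begin{equation}
Y^2\le G\,\fl{\rho^2(2+|g|)}\le G(S+Y).
\end{equation}
Therefore $Y\le G+\sqrt{SG}$, and $|\theta|Y\le G/2+\theta^2S$ for
$|\theta|\le1/4$. It follows that
\begin{equation}
\KL{q_{\lambda\delta}}{\bar p_\delta}+G/2\le K+\theta^2S,
\end{equation}
which proves Eq.~\eqref{eq:Kend}.

With $f\equiv\ln(a/b)$, we have $\rho=\tanh(f/2)$ and $r=\tanh[(f+g)/2]$. Hence
$(r-\rho)^2\le\min(g^2/4,4)\le\frac32g^2/(2+|g|)$, and
\begin{equation}
\fl{(r-\rho)^2}\le3K+3\theta^2S.\label{eq:r_rho}
\end{equation}

Now set $u\equiv\theta r$ and $v\equiv\theta\rho$. Under $\mathcal Q$, the mean of
a sum of $f$ over jumps is $\fl{(1+v)f}$ for any $f$. The left-hand side of
Eq.~\eqref{eq:defect} is therefore $\fl{\Phi}$, where
\begin{equation}
\Phi\equiv(1+v)\ln(1+v)-v-uv+\frac{u^2}2+\frac{u^2v}6.
\end{equation}
Since $\sum_{j\ge4}1/[j(j-1)]=1/3$, the Taylor series gives
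$(1+v)\ln(1+v)-v\le v^2/2-v^3/6+v^4/3$. For $|v|\le1/4$ we obtain
\begin{align}
\Phi&\le\left(\frac12+\frac v6\right)(u-v)^2+\frac{v^2(u-v)}3+\frac{v^4}3
\nonumber\\
&\le\frac34(u-v)^2+\frac12v^4.
\end{align}
By Eq.~\eqref{eq:r_rho} and $\rho^4\le\rho^2$,
$\fl{\Phi}\le\frac94\theta^2K+\frac52\theta^4S$, which proves
Eq.~\eqref{eq:defect}.

Finally, $\av{V}_{\mathcal Q}=\fl{r^2(1+v/3)}$. The triangle inequality and
Eq.~\eqref{eq:r_rho} give
\[
\av{V}_{\mathcal Q}^{1/2}\le\left(1+\frac{|\theta|}6\right)
\left[(1+\sqrt6\,|\theta|)\sqrt{S/2}+\sqrt{3K}\right],
\]
which implies Eq.~\eqref{eq:Vbound}.

\section{Storing a current on a dial\label{app:dial}}

Let $\pi$ be the steady state, and let the dial be a coordinate $y$ modulo $4T$.

For Langevin systems, set $dy=\Lambda^\top\circ dx+\sqrt{2\gamma}\,d\mathsf w'$,
with an independent Wiener process $\mathsf w'$ and $\gamma>0$. With
$\nu\equiv\nu[\pi]$, the original generator is
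$\nu\cdot\nabla+\pi^{-1}\nabla\cdot(\pi B\nabla)$. The enlarged generator is
obtained by replacing $\nabla$ with $\nabla+\Lambda\partial_y$ and adding
$\gamma\partial_y^2$. Its diffusion matrix
\begin{equation}
\tilde B=\begin{pmatrix}B&B\Lambda\\
\Lambda^\top B&\Lambda^\top B\Lambda+\gamma\end{pmatrix}
\end{equation}
is positive definite. The product of $\pi$ and the uniform law is stationary,
with velocity $\tilde\nu=(\nu,\Lambda^\top\nu)$. Since
$\tilde B^{-1}\tilde\nu=(B^{-1}\nu,0)$, the entropy production rate is unchanged.

For jump processes, give the dial $N$ equally spaced positions and round the
weights antisymmetrically to multiples of $4T/N$. Each jump of the system
advances the dial by its weight. To make the enlarged process irreducible, let
the dial also step to each neighboring position at rate $\gamma$. The product of
$\pi$ and the uniform law is again stationary. The extra steps carry no net flux,
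and each original edge is replaced by $N$ copies with fluxes divided by $N$. The
entropy production rate is therefore unchanged.

For a fixed system, the increments of the dial converge in probability to those
of $\Theta_t$ modulo $4T$, uniformly on bounded time intervals, as $\gamma\to0$
and $N\to\infty$. The bounds in Theorem~\ref{thm:conv} do not depend on $\gamma$
or $N$, so these parameters can be chosen separately for each system in the
sequence.

\end{document}
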